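# Classifying the Analytic Road Profiles with Closed-Form Optimal Braking Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytical planners for energy-efficient braking usually freeze the road slope or simplify the air drag. This paper determines how far that restriction can be lifted. We consider coasting and active braking with a quadratic drag coefficient $c>0$ and a cost that weighs travel time against squared braking deceleration. Closed form means differentially algebraic in the boundary data and the cost weight, which admits elementary functions, elliptic functions and the solution of finitely many equations between them. Among all real-analytic roads, the optimal feedback for short braking maneuvers has closed form if and only if the road resistance is $k_0+ke^{-4cs}$ or $ke^{cs}$, where $s$ is the position. On the first family every phase is solved explicitly, and the braking command is a Weierstrass function of time. Segments from this family approximate any smooth road to second order. On nonconstant polynomial or sinusoidal roads, closed form fails even when the weight is fixed.

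**Keywords:** Trajectory Planning, Switched Systems, Optimal Control, Integrability

## I. Introduction

Map data tell an automated vehicle about a lower speed limit long before its sensors do, which leaves time to coast before braking. Planning such a maneuver is an Optimal Control Problem (OCP) that must be solved repeatedly on board. For this reason, much of the eco-driving literature seeks analytical solutions of Pontryagin's conditions [2].

These solutions rest on simplifications. Air drag is neglected in [3]. A quadratic elevation profile is solved with linear damping in [4], and air resistance is then restored numerically. Explicit fuel-optimal profiles are known for a few constructed test roads [5]. Quadratic drag is retained in [6], for minimum time and without a varying slope.

The closest work is that of Alvarez Prado, Nenchev and Rathgeber [1]. They retain quadratic drag and combine two coasting modes with a braking mode of quadratic cost. On a constant slope they solve the coasting phases in closed form. The braking phase is integrated numerically or approximated by an affine feedback, and variable slope is left to future work. This raises the question of which roads admit an exact analytical planner at all.

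This paper answers the question for all real-analytic roads, with closed form defined as in Sec. II. Exactly two families of roads are solvable. One of them contains the constant slopes and has a free rate of change of the slope, so it can serve as an exactly solvable road segment. On every other analytic road, no finite system of nonsingular equations in elementary or elliptic functions gives the optimal feedback as a function of the data and the weight. To our knowledge, neither the nonconstant solvable roads nor a converse of this kind has appeared in the eco-driving literature.

The converse uses analytic continuation along complex loops, an idea going back to Ziglin [7]. It was extended to higher variational equations in [8], and the resulting Galois theory was applied to the minimum-time Kepler problem in [9]. Casale and Weil [10] deduce irreducibility from the dimension of such Galois groups, and commutators of loops in perturbed Hamiltonian systems are studied in [11]. Lemma 4 below is an elementary criterion in that spirit. The additional difficulty here is that the road is an unknown function, given only on a real interval.

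Sec. II states the problem and the theorems. Sec. III solves the two families, and Sec. IV excludes all other roads. Sec. V applies the results to the vehicle of [1].

## II. Problem Formulation

Let $s$ be the position and $v>0$ the velocity. The longitudinal dynamics are
$$\dot s=v,\qquad \dot v=-cv^2-a(s)-b. \tag{1}$$
Here $c>0$ is the air resistance coefficient and $b$ is the commanded deceleration. The function $a(s)$ collects rolling and gradient resistance. We call it the *road* and assume that it is real-analytic on an open interval.

As in [1], there are three modes: disengaged coasting with $b=0$, engaged coasting with $b=a_{\rm eng}>0$, and braking with $b\in[0,b_{\max}]$. We assume $b_{\max}>2a_{\rm eng}$, which holds in the case study of [1]. The vehicle must move from $(s_0,v_0)$ to $(s_f,v_f)$ in free time while minimizing
$$\int_{t_0}^{t_f}(w+\ell)\,dt, \tag{2}$$
where $\ell=b^2/2$ while braking and $\ell=0$ while coasting. The weight $w>0$ is the ratio $w_t/w_u$ of [1].

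Normal extremals, with costates $\lambda_s$ and $\lambda$, satisfy
$$\dot\lambda_s=a'\lambda,\qquad \dot\lambda=-\lambda_s+2cv\lambda,\qquad \lambda_sv+\lambda\dot v+w+\ell=0. \tag{3}$$
Unsaturated braking has $b=\lambda$. With $s$ as the independent variable, it is described by
$$v'=\partial_b\mathcal H,\qquad b'=-\partial_v\mathcal H,\qquad \mathcal H=\frac{w-ab-b^2/2}{v}-cbv=-\lambda_s. \tag{4}$$
The substitution $(s,v,b,a,w)\mapsto(cs,cv,cb,ca,c^2w)$ normalizes $c$ to $1$.

**Definition 1.** An analytic function of several variables has *closed form* if it is differentially algebraic. That is, the function and all its partial derivatives generate a field of finite transcendence degree over $\mathbb C$.

This classical notion [12] covers every one-variable solution of an algebraic differential equation, including the elementary, Bessel, hypergeometric, elliptic and Painlevé functions. It also covers root finding.

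**Lemma 1.** *Closed form is preserved by rational operations, differentiation, analytic continuation, composition, fixing variables, and solving finite systems of equations with nonsingular Jacobian. Algebraic functions and their integrals in one variable from a fixed base point have closed form.*

*Proof.* Polynomial relations among derivatives survive continuation and substitution. The derivatives of a composite or implicit function are rational in the substituted derivatives of the given functions. This proves the first claim. For the second, algebraic power series are D-finite, meaning that their derivatives span a finite-dimensional space over the rational functions. D-finite series are closed under integration in one variable [13]. ∎

**Definition 2.** The road is *solvable* if, for some $s_0$, the solution $(v,b)$ of (4) with initial value $(v_0,b_0)$ at $s_0$ has closed form in $(s,v_0,b_0,w)$.

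Solvability is also a property of the switched OCP itself. Fix $s_0$, $\bar v>0$, $\bar w>0$ and $\bar b\in(2a_{\rm eng},b_{\max})$. Consider solutions of (4) with $(v_0,b_0,w)$ near $(\bar v,\bar b,\bar w)$ and $s_f-s_0>0$ small. We call their data $(v_0,s_f,v_f,w)$ *short maneuvers*.

**Lemma 2.** *Short maneuvers form an open set. On it, the solution of (4) is the unique optimum among all mode sequences. The optimal feedback $b_0=K(v_0,s_f,v_f,w)$ has closed form on some open subset if and only if the solution of (4) has closed form. The same holds with $w$ fixed.*

*Proof.* The method of characteristics solves $W_s+\mathcal H(s,v,W_v)=0$ with $W(s_0,v)=b_0v$ in a fixed box around $(s_0,\bar v)$. In a small box, $W_v\in(2a_{\rm eng},b_{\max})$. For $\lambda$ in this range, all modes satisfy $\ell-\lambda b\ge-\lambda^2/2$, with equality only for braking at $b=\lambda$. Hence $\dot W+w+\ell\ge0$, with equality only along the characteristics. Since $b$ is bounded, every admissible trajectory stays in the box when $s_f-s_0$ is small. This proves optimality and uniqueness.

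Next, $\partial v/\partial b_0=-(s-s_0)/v_0+O((s-s_0)^2)$ is nonzero. So the data form an open set, and $K$ and $v$ determine each other implicitly. It remains to show that $b$ has closed form if $v$ does. The function $d=a+b=-vv'-cv^2$ has closed form, and (4) gives
$$d'-a'=c(d-a)+\frac{2w+a^2-d^2}{2v^2}.$$
Differentiating in $v_0$ expresses $a^2$ in closed form. Thus $a$ and $b=d-a$ have closed form. ∎

**Theorem 1.** *Let $c>0$ and let $a$ be real-analytic on an open interval. The following are equivalent.*

*(a) The road is solvable.*

*(b) The optimal feedback has closed form in $(v_0,s_f,v_f,w)$ on some open set of short maneuvers.*

*(c) For some constants $k_0,k$,*
$$a(s)=k_0+ke^{-4cs}\qquad\text{or}\qquad a(s)=ke^{cs}. \tag{5}$$

*If $a$ is entire, these are also equivalent to:*

*(d) System (4) has a first integral that depends on $(v,b)$ and is rational in $(v,b,w)$, with coefficients meromorphic in $s\in\mathbb C$.*

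In particular, a nonconstant analytic road is solvable for at most one $c>0$. Only a constant slope is solvable for a whole fleet of different vehicles.

Theorem 1 treats the weight as an input of the planner. For the usual map representations, fixing it does not help.

**Theorem 2.** *Let $a$ be a nonconstant real finite sum of terms $s^j\cos\nu s$ and $s^j\sin\nu s$, with integers $j\ge0$ and real $\nu$. For every fixed $c>0$ and $w>0$, the optimal feedback has closed form on no open set of short maneuvers.*

## III. Exact Solution on the Solvable Roads

### A. First integrals

The costate equations in (3) give, in every mode,
$$I:=\lambda_s^2+a'(s)\lambda^2,\qquad \dot I=(a''+4ca')\,v\lambda^2. \tag{6}$$
The first family in (5) is the solution set of $a''+4ca'=0$. On these roads $I$ is therefore constant along the whole switched extremal.

On the road $a=ke^{cs}$, unsaturated braking conserves
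$$Q=\lambda_s^2+2ca\lambda_sv-3c^2a^2v^2-2ca^3-2ca^2b. \tag{7}$$
To verify this, normalize $c=1$. The time derivatives of the five terms are
$$2ab\lambda_s,\quad 2a^2bv-2a^2\lambda_s-2ab\lambda_s,\quad 6a^3v+6a^2bv,\quad -6a^3v,\quad 2a^2\lambda_s-8a^2bv,$$
and they sum to zero.

*Proof that (c) implies (a) and (d).* Substitute $\lambda=b$ and $\lambda_s=-\mathcal H$ in (6) or (7). The result is a first integral that is rational in $(y,v,b,w)$, where $y=e^{cs}$, and has degree four in $b$. This proves (d).

For (a) we use Liouville's argument. Near a generic point, write the level set of value $q$ as $b=B(y,v,w,q)$, with $B$ algebraic. Invariance of this graph means that $B\,dv-\mathcal H\,dy/(cy)$ is closed. Its primitive $S$ is a sum of two one-variable integrals of algebraic functions, so it has closed form. Along solutions,
$$(S_q)'=-\mathcal H_bB_q+B_q\mathcal H_b=0.$$
Since $S_{qv}=B_q\ne0$, the equation $S_q=\text{const}$ determines $v$, and Lemma 1 applies. ∎

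### B. Explicit state and costate dynamics

**Proposition 1.** *Let $a=k_0+ke^{-4cs}$, and put $\kappa=a'+4ca=4ck_0$ and $Z=e^{2cs}$. On coasting and saturated arcs of a normal extremal, where $b$ is constant,*
$$\dddot Z+(\kappa+4cb)\dot Z=0,\qquad \ddot\lambda+(\kappa+4cb)\lambda=2c(w+\ell). \tag{8}$$
*On unsaturated braking arcs,*
$$\dot b^2=I+4cwb-\kappa b^2-2cb^3. \tag{9}$$
*Thus $b$ is constant or equals $-\kappa/(6c)-(2/c)\,\wp(t-t_*;g_2,g_3)$ for some $t_*\in\mathbb C$, where*
$$g_2=2c^2w+\frac{\kappa^2}{12},\qquad g_3=\frac{\kappa^3}{216}+\frac{c^2w\kappa}{6}-\frac{c^2I}{4}.$$
*If the arc starts at $t_1$, then with the elliptic integral $\varphi=\int_{t_1}^t dt/b$,*
$$\frac{Z(t)}{Z(t_1)}=\frac{b(t)}{b(t_1)}\left(\cosh(\sqrt I\varphi)+\lambda_s(t_1)\frac{\sinh(\sqrt I\varphi)}{\sqrt I}\right),$$
*where $I=0$ is understood as a limit.*

*Proof.* From (1), $\ddot Z=2cZ(cv^2-a-b)$. One more derivative gives the first equation of (8). Eliminating $\lambda_sv$ by (3) gives, in every mode,
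$$\ddot\lambda=2c(w+\ell)-(\kappa+4cb)\lambda,\qquad \dot\lambda^2=I+4c(w+\ell)\lambda-(\kappa+4cb)\lambda^2.$$
This proves the rest of (8), and it proves (9) on setting $\lambda=b$ and $\ell=b^2/2$. The stated affine substitution turns (9) into the Weierstrass equation.

Finally, let $\zeta=Z/b$. Then $d\zeta/d\varphi=\lambda_s\zeta$ and $d\lambda_s/d\varphi=a'b^2=I-\lambda_s^2$. Hence $d^2\zeta/d\varphi^2=I\zeta$. ∎

The first equation of (8) is the classical linearization of the Ermakov–Pinney equation [14], which $e^{cs}$ satisfies while coasting. The switching conditions $\lambda=0$ and $\lambda=2a_{\rm eng}$ of [1] are unchanged. For a given sequence of arcs, the boundary-value problem therefore reduces to finitely many equations in elementary and elliptic functions.

## IV. Obstructions on All Other Roads

Lemma 2 shows that (a) and (b) are equivalent. We now assume (a), or (d) with $a$ entire, and derive (c). Throughout, $c=1$. Three limits successively restrict the road: the first to a series of exponentials, the second to four exponentials, and the third to (5).

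### A. Return maps

Let $\mathsf S(\alpha,w)$ denote system (4) with $a$ replaced by $\alpha a$. If $(v,b)$ solves $\mathsf S(1,w)$, then $(\mu v,\mu^2b)$ solves $\mathsf S(\mu^2,\mu^4w)$. Under (a), the flow of $\mathsf S(\alpha,w)$ therefore has closed form in all its arguments. By analytic continuation, this includes $\alpha=0$ and complex data.

**Lemma 3.** *A solvable road extends holomorphically to a vertical strip $\Sigma=\{s_1<\operatorname{Re}s<s_2\}$ arbitrarily close to $s_0$.*

The proof is in Appendix A. We move $s_0$ into $\Sigma$, which preserves closed form by Lemma 1. Under (d), we take $\Sigma=\mathbb C$ and $s_0$ generic.

We use three families of Hamiltonian systems, each holomorphic at $\varepsilon=0$:
$$\mathsf F_1=\mathsf S(\varepsilon,\varepsilon),\qquad \mathsf F_2=\mathsf S(\varepsilon^3,\varepsilon),\qquad \mathsf F_3=\mathsf S(1,\varepsilon^2)\ \text{in the variables }(v,b/\varepsilon).$$
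Under (a), their flows have closed form.

Fix a family and a reference solution at $\varepsilon=0$. A *loop* is a closed path in $\Sigma$, based at $s_0$, along which this solution continues with $v\ne0$ and returns to itself. Continuing nearby solutions gives a germ of a symplectic return map $M(z,\varepsilon)$ of the initial value $z$. These germs form a group. The explicit solutions below show that always $M(z,0)=z$.

If $M=z+\varepsilon^k\mathcal V(z)+O(\varepsilon^{k+1})$ with $\mathcal V\not\equiv0$, we call $k$ the *order* and $\mathcal V$ the *leading field* of $M$. Let $\mathfrak g$ be the complex Lie algebra generated by all leading fields. These fields are Hamiltonian, and we identify them with their Hamiltonians modulo constants. For a Hamiltonian $\mathcal H_0+\varepsilon\mathcal H_1+\cdots$, variation of constants shows that the coefficient of $\varepsilon$ in $M$ is the field of the *period* $\oint\mathcal H_1\,ds$. Hence all periods lie in $\mathfrak g$.

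**Lemma 4.** *If the flow of the family has closed form in $(s,z,\varepsilon)$, then $\mathfrak g$ is nilpotent. Under (d), $\mathfrak g$ is abelian for $\mathsf F_1$, $\mathsf F_2$ and $\mathsf F_3$.*

*Proof.* Let $N$ bound the transcendence degree. Any $N+1$ partial derivatives of the flow satisfy a nonzero polynomial relation with constant coefficients. The relation survives continuation, so it holds for the corresponding Taylor coefficients of every return map.

Suppose that $M_0,\dots,M_N$ have orders $k_0<\dots<k_N$. For each $j$, choose a Taylor coefficient $L_j$ of the $\varepsilon^{k_j}$ term with $L_j(M_j)\ne0$. For $M=M_N^{n_N}\circ\dots\circ M_0^{n_0}$ with integer exponents,
$$L_j(M)=n_jL_j(M_j)+(\text{a function of }n_0,\dots,n_{j-1}).$$
Varying $n_N$, then $n_{N-1}$, and so on, shows that no nonzero polynomial vanishes on all vectors $(L_0(M),\dots,L_N(M))$. This is a contradiction, so the orders are bounded.

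The commutator of maps with orders $k,k'$ and leading fields $\mathcal V,\mathcal V'$ is $z\pm\varepsilon^{k+k'}[\mathcal V,\mathcal V']+\cdots$. A nonzero bracket of $n$ leading fields is thus a leading field of order at least $n$. All sufficiently long brackets vanish.

Under (d), write the first integral at $s_0$ in the variables of the family. It is rational in $(z,\varepsilon^{1/2})$, depends on $z$, and is invariant under every $M$. Expand it in $\varepsilon^{1/2}$. Its first nonconstant coefficient is annihilated by every leading field. In the plane, Hamiltonians that commute with one nonconstant function commute with each other. ∎

**Lemma 5.** *Let $(\xi,P)$ be canonical coordinates with $P\ne0$. Suppose that $P^m$ and $P^nh(\xi)$ lie in a nilpotent algebra $\mathfrak g$.*

*(i) If $(m,n)=(2,0)$, then $h$ is a polynomial.*

*(ii) If $m=n=2$, or if $m=\pm\frac13$ and $n\le\frac13$, then $h$ is constant.*

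*Proof.* Bracketing $P^nh$ with $P^e$ a total of $j$ times gives $\pm e^jP^{n+j(e-1)}h^{(j)}$. Taking $e=m$ shows in all cases that $h$ is a polynomial.

Suppose that its degree is $d\ge1$, and define $e_0=m$ and $e_{i+1}=n+d(e_i-1)$. In case (ii), either $e_{i+1}\ge e_i+1$ for all $i$, or $e_{i+1}\le e_i-\frac23$ for all $i$. No $e_i$ is zero. Hence nonzero multiples of $P^{e_i}$ occur as brackets of unbounded length, a contradiction. ∎

### B. The high-speed limit

For $\mathsf F_1$, the unperturbed Hamiltonian is $\mathcal H_0=-b^2/(2v)-bv$. Its solutions are
$$v=Ve^{-\theta}R^2,\qquad b=2V^2e^{\theta}R,\qquad \theta=s-\sigma,\qquad R^3=1-e^{3\theta}. \tag{10}$$
The shift $\sigma$ and the constant $\Lambda=-\mathcal H_0=2V^3$ are canonical coordinates. Choose the reference solution with $\sigma\in\Sigma$ and $R(s_0)\ne0$. The perturbation is
$$\mathcal H_1=\frac{1-ab}{v}=V^{-1}e^{\theta}R^{-2}-2V\,a(\sigma+\theta)\,e^{2\theta}R^{-1}.$$

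Put $\tau=2\pi i/3$ and $\omega=e^{\tau}$. A figure-eight around the branch points $\theta=0$ and $\theta=\tau$, joined to $s_0$, is a loop. It runs from $0$ to $\tau$ on the sheet $R$ and back on the sheet $\omega R$. A term containing $R^{-j}$, $j=1,2$, thus contributes $(1-\omega^{-j})$ times its integral over $[0,\tau]$. For the principal branch, Cauchy's beta integral gives
$$\int_0^\tau e^{\nu\theta}R^{-j}\,d\theta=\frac{\tau\,e^{i\pi\nu/3}\,\Gamma(1-\frac j3)}{\Gamma(1-\frac\nu3)\,\Gamma(1+\frac{\nu-j}3)}. \tag{11}$$
This is nonzero for $(\nu,j)=(1,2)$.

Moving the figure-eight to the next sheet multiplies the two parts of the period by the different factors $\omega^{-2}$ and $\omega^{-1}$. Therefore $\mathfrak g$ contains both
$$\Lambda^{-1/3}\quad\text{and}\quad\Lambda^{1/3}f(\sigma),\qquad\text{where }\ f(\sigma)=\int_0^\tau a(\sigma+\theta)\,e^{2\theta}R^{-1}\,d\theta. \tag{12}$$
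By Lemmas 4 and 5, $f$ is constant.

By (11), the convolution $a\mapsto f$ multiplies $e^{\gamma s}$ by a nowhere vanishing factor divided by $\Gamma(\frac{1-\gamma}3)\Gamma(\frac{4+\gamma}3)$. The zeros of this multiplier are simple and form the set
$$\mathcal E=\{1,4,7,\dots\}\cup\{-4,-7,-10,\dots\}.$$
Since $0\notin\mathcal E$, the convolution annihilates $a-k_0$ for some constant $k_0$.

We now apply Schwartz's theorem [15] on a vertical line. It states that a continuous function on $\mathbb R$ annihilated by convolution with a nonzero compactly supported measure is a locally uniform limit of linear combinations of the exponential monomials annihilated by that measure. Here these monomials are the $e^{\gamma s}$ with $\gamma\in\mathcal E$. Thus $a$ is $2\pi i$-periodic, and its Fourier series on $\Sigma$ is
$$a(s)=k_0+\sum_{\gamma\in\mathcal E}k_\gamma e^{\gamma s}. \tag{13}$$

### C. Removing the high exponents

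The family $\mathsf F_2$ has the same unperturbed solutions (10). Now $\mathcal H_1=1/v$, so the figure-eight again gives $\Lambda^{-1/3}\in\mathfrak g$.

Take a vertical segment of length $2\pi$ in $\Sigma$, either to the left of $\sigma$ (put $\eta=1$) or to its right (put $\eta=-1$). Since $a$ is periodic, continuation along the segment defines a return map. On the segment, (10) reads
$$v=U^{-1}(1-\Lambda U^3/2)^{2/3},\qquad U=e^{\eta\theta}/V,\qquad |\Lambda U^3|<2.$$
The three sheets correspond to the three cube roots $V$ of $\Lambda/2$.

We first solve $\mathsf S(0,w)$ for small $w$. Conservation of $\Lambda=-\mathcal H$ gives $(b+v^2)^2=v^4+2\Lambda v+2w$. For $u=1/v$ this means $u'=\eta u\Delta$, where $\Delta=(1+2\Lambda u^3+2wu^4)^{1/2}$. Define $U$ and the coefficients $E_n$ by
$$U=ue^{\psi(u)},\qquad \psi(u)=\int_0^u\Big(\frac1\Delta-1\Big)\frac{du}{u},\qquad \frac1u=\sum_{n\ge-1}E_n(\Lambda,w)\,U^n. \tag{14}$$
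Then $U'=\eta U$, so $U=U_0e^{\eta s}$ with $U_0=e^{-\eta\sigma}/V+O(w)$.

At $w=0$, the map $u=U(1-\Lambda U^3/2)^{-2/3}$ is the cube-root transform of a Koebe function. It is univalent on $|\Lambda U^3|<2$, and $\Delta\ne0$ there. For small $w$, the Laurent series in (14) therefore still converges on our segment. In particular, the return map of $\mathsf S(0,w)$ is the identity.

It follows that the return map of $\mathsf S(\alpha,w)$ is the identity, plus $\alpha$ times the field of $G=-\int(ab/v)\,ds$, plus $O(\alpha^2)$. At $\alpha=0$ we have $-b/v=v+v'$, so
$$G=2\pi i\sum_{n\ge-1}(1+\eta n)\,k_{-\eta n}\,E_n\,U_0^n, \tag{15}$$
where $k_\gamma=0$ for exponents absent from (13).

**Lemma 6.** *We have $E_0=E_1=E_4=0$. For $n=7+3j$ with $j\ge0$, we have $E_n=C_n\Lambda^jw^2+O(w^5)$ with $C_n\neq0$.*

The proof is in Appendix B. The term $n=-1$ in (15) vanishes, through its first factor if $\eta=1$ and through $k_{-1}=0$ if $\eta=-1$. By (13) and Lemma 6,
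$$G=w^2V^{-7}h(\sigma)+O(w^3),\qquad h(\sigma)=2\pi i\sum_{n=7+3j}2^j(1+\eta n)\,C_n\,k_{-\eta n}\,e^{-\eta n\sigma}.$$

For $\mathsf F_2$, we have $\alpha w^2=\varepsilon^5$ and $\alpha^2=\varepsilon^6$. The return map is thus the identity plus $\varepsilon^5$ times the field of $V^{-7}h$, up to $O(\varepsilon^6)$. Going up the segment on one sheet and down on another gives a loop. The two values of $V^{-7}$ differ, so $\Lambda^{-7/3}h\in\mathfrak g$.

By Lemma 5, $h$ is constant. Using both signs of $\eta$, we obtain $k_\gamma=0$ for $|\gamma|\ge7$. With $y=e^s$,
$$a=k_0+k_1y+k_4y^4+k_{-4}y^{-4}. \tag{16}$$

### D. The coasting limit

If $k_1=k_4=0$, the road belongs to the first family in (5). Assume otherwise, and put
$$A(y)=\int ay\,dy=A_2y^2+A_3y^3+A_6y^6+A_{-2}y^{-2},\qquad (A_3,A_6)\ne(0,0).$$
We must show that $A_2=A_{-2}=A_6=0$.

With $\tilde b=b/\varepsilon$, the family $\mathsf F_3$ has the Hamiltonian
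$$-\tilde b\Big(v+\frac av\Big)+\varepsilon\,\frac{1-\tilde b^2/2}{v}.$$
At $\varepsilon=0$ the vehicle coasts. The quantities $x=y^2v^2/2+A(y)$ and $p=\tilde b/(vy^2)$ are then conserved, and they are canonical coordinates. With $\chi=yv$, the solution lives on the curve
$$\chi^2=2(x-A(y)),\qquad y\chi\ne0,$$
which is connected for generic $x$.

Let $\delta$ be a closed path on this curve. Follow $\delta$, and then follow backwards its image under $\chi\mapsto-\chi$. The total winding of $y$ is zero, so this is a loop. Its period shows that
$$T_\delta(x)-\tfrac12p^2F_\delta(x)\in\mathfrak g,\qquad T_\delta=\oint_\delta\frac{dy}{\chi},\qquad F_\delta=\oint_\delta y^2\chi\,dy. \tag{17}$$

*Step 1: the periods $F_\delta$ are proportional.* Taking the highest power of $p$ in iterated brackets shows that the functions $p^2F_\delta$ generate a nilpotent algebra. If $F$ is a nonzero one among the $F_\delta$, use the canonical coordinates $P=p\sqrt F$ and $\xi=\int dx/\sqrt F$. Lemma 5(ii) shows that every $F_\delta/F$ is constant.

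Thus, at a generic $x\ne0$, there is a number $r$ with $F_\delta'=rF_\delta$ for all $\delta$. This also holds if all $F_\delta$ vanish. The form $y^2(1-r\chi^2)\,dy/\chi$ then has no periods, so it is the differential of a rational function. That function can be taken odd in $\chi$, and it has poles only over $y=0,\infty$. Hence it equals $\chi g(y)$ for a Laurent polynomial $g=\sum g_ey^e$, and
$$2(x-A)\,g_y-A_y\,g=y^2\big(1-2r(x-A)\big). \tag{18}$$

*Step 2: $A_2=A_{-2}=0$.* The left side of (18) is
$$\sum_e2xe\,g_ey^{e-1}-\sum_{e,n}(2e+n)\,g_eA_n\,y^{e+n-1}.$$
The right side is $(1-2rx)y^2+2r\sum_nA_ny^{n+2}$. Comparing the highest and lowest powers gives $g=g_0+g_1y+g_2y^2+g_3y^3$.

- If $A_{-2}\ne0$, the coefficients of $y^{-3}$, $y^{-1}$ and $y^{\deg A}$ give $g_0=0$, $g_2=0$ and $g_1=0$, in this order.
- If $A_{-2}=0\ne A_2$, the coefficients of $y^0$, $y^3$ and $y^1$ give $g_1=0$, $g_2=0$ and $g_0=0$, in this order.

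In both cases $g=g_3y^3$. Then $-(6+n)g_3=2r$ for every $n$ with $A_n\ne0$. There are at least two such $n$, so $g_3=r=0$. The coefficient of $y^2$ now gives $0=1$. Hence $A_2=A_{-2}=0$.

*Step 3: $A_6=0$.* Suppose that $A_6\ne0$. The curve has the symmetry $y\mapsto\omega y$, which multiplies $T_\delta$ by $\omega$ and fixes $F_\delta$. By (17), both $T_\delta$ and $p^2F_\delta$ lie in $\mathfrak g$.

Put $x_*=-A_3^2/(4A_6)$. Completing the square in $y^3$ shows that a large circle has $F=\text{const}\cdot(x-x_*)$, with a nonzero constant. By Lemma 5(i), every $T_\delta$ is a polynomial in $\sqrt{x-x_*}$.

Continue $T_\delta$ to infinity along a ray avoiding the critical values of $A$. The substitution $y=x^{1/6}\tilde y$ gives $T_\delta=O(|x|^{-1/3})$. So every $T_\delta$ vanishes. But $dy/\chi$ is a nonzero holomorphic form on a compact curve of genus two, and such a form has a nonzero period. Hence $A_6=0$.

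We conclude that $a=k_1e^s$, which completes the proof of Theorem 1. ∎

### E. Fixed weights

*Proof of Theorem 2.* Suppose that the feedback has closed form for one $w$. By Lemma 2 and the scaling of Sec. IV-A, the flow of $\mathsf S(\varepsilon,\varepsilon^2w)$ has closed form. The road is entire, the unperturbed solutions are (10), and $\mathcal H_1=-ab/v$. The figure-eights around $(0,\tau)$ and $(\tau,2\tau)$ give
$$\Lambda^{1/3}f(\sigma)\in\mathfrak g,\qquad \Lambda^{1/3}f(\sigma+\tau)\in\mathfrak g.$$

Write $a=\sum_\nu p_\nu(s)e^{i\nu s}$ with nonzero polynomials $p_\nu$. Since $i\nu\notin\mathcal E$, we have $f=\sum_\nu\tilde p_\nu(\sigma)e^{i\nu\sigma}$ with $\deg\tilde p_\nu=\deg p_\nu$. Apply Lemmas 4 and 5(ii) in the coordinates $P=\Lambda f^3$ and $\xi=\int d\sigma/f^3$. This gives $f(\sigma+\tau)=Cf(\sigma)$ for a constant $C$, that is,
$$e^{-2\pi\nu/3}\,\tilde p_\nu(\sigma+\tau)=C\,\tilde p_\nu(\sigma)\quad\text{for every }\nu.$$
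The leading coefficients give $C=e^{-2\pi\nu/3}$, so only one $\nu$ occurs. Its polynomial is periodic and hence constant. Since $a$ is real, $\nu=0$. Thus $a$ is constant, a contradiction. ∎

## V. Case Study

The vehicle of [1] has $c\approx1.30\cdot10^{-4}\,\mathrm m^{-1}$ and $w=10\,\mathrm{m^2/s^4}$, and it slows down over $500$ m. Let the constant resistance be replaced by one that changes linearly by $\Delta a\neq0$, as on a parabolic vertical curve at small angles. By Theorem 2, no exact closed-form planner exists for this road.

However, the road is close to a solvable one.

**Proposition 2.** *Let $a$ be $C^2$ on a segment of length $h$, and let $\hat a=k_0+ke^{-4cs}$ agree with $a$ at both ends. Then*
$$\max|a-\hat a|\le\frac{h^2}{8}\,e^{2ch}\max|a''+4ca'|.$$

*Proof.* The error $d=a-\hat a$ satisfies $(e^{4cs}d')'=e^{4cs}(a''+4ca')$. At an interior point $s_*$ where $|d|$ is maximal, $d'=0$. Hence
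$$|d'(s)|\le|s-s_*|\,e^{4c|s-s_*|}\max|a''+4ca'|.$$
Integrate from $s_*$ to the nearer end of the segment. ∎

Table I evaluates this bound for the linear road.

**Table I.** Maximal error in the road resistance, relative to $|\Delta a|$.

| Equal segments | Best piecewise constant model | Segments $k_0+ke^{-4cs}$ |
|---|---|---|
| 1 | 50 % | below 3.8 % |
| 2 | 25 % | below 0.88 % |
| 5 | 10 % | below 0.14 % |

The interpolated road is continuous, and the states and costates are continuous at its knots. Proposition 1 therefore applies segment by segment, with $I$ recomputed at each knot. The interpolation depends on $c$, so each vehicle must fit its own segments to the shared map.

## VI. Conclusion and Outlook

For the cost (2) and quadratic drag $c>0$, we determined all real-analytic roads on which optimal braking has closed form in the data and the weight. The constant slopes lie in a two-parameter family on which coasting, braking and saturation are all explicit. Apart from one further exponential family, no other road is solvable. Exact analytical planning with variable slope is thus possible, provided that the road model is adapted to the drag of the vehicle.

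The negative results have limits. Definition 1 does not admit arbitrary parameter-dependent integrals of transcendental functions, although for entire roads Theorem 1 also excludes the rational first integrals from which such quadratures usually arise. Outside the class of Theorem 2, additional roads that are solvable only at particular fixed weights are not ruled out. The drag-free case and costs with speed-dependent powertrain losses remain to be classified.

## Appendix A: Extension of a Solvable Road to a Strip

*Proof of Lemma 3.* Write $\mathsf S(\alpha,0)$ in the coordinates $(\sigma,\Lambda)$ of (10). This change of coordinates is elementary, and $\sigma'=\alpha\,\partial_\Lambda(-ab/v)$. Differentiating the flow in $\alpha$ at $\alpha=0$ shows that $\int_{s_0}^s a\,e^{2\theta}R^{-1}ds$ has closed form in $(s,\sigma)$.

Put $X=e^{3s}$, $Y=e^{3\sigma}$, $D=Y-X$ and $\rho(X)=aX^{-1/3}$. Up to an elementary factor, the integral equals
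$$J(X,Y)=\int_{X_0}^X\rho\,D^{-1/3}\,dX.$$
Hence the functions $J_n=\partial_Y^nJ$, $0\le n\le N$, are algebraically dependent for some $N$.

Let $\mathcal K$ be the field of meromorphic germs in $X$ at $X_0$, and let $\mathbb F=\mathcal K(Y,D^{1/3})$. The constants of $\mathbb F$ under $\partial_X$ are $\mathbb C(Y)$. Each $\partial_XJ_n$ is a nonzero numerical multiple of $\rho D^{-n-1/3}$ and lies in $\mathbb F$.

We follow Ostrowski's argument [16]. Take a polynomial relation $\Pi(J_0,\dots,J_N)=0$ over $\mathbb F$ whose leading monomial, in degree-lexicographic order, is least possible and has coefficient one. Applying $\partial_X$ gives a relation with smaller monomials, which must be trivial. For the two highest homogeneous parts of $\Pi$, this says
$$\partial_X\Pi_d=0,\qquad \partial_X\Pi_{d-1}+\sum_n(\partial_XJ_n)\frac{\partial\Pi_d}{\partial J_n}=0,$$
where $\partial_X$ acts on the coefficients of $\Pi_d$ and $\Pi_{d-1}$. Choose a monomial that occurs in some $\partial\Pi_d/\partial J_n$. Its coefficient shows that a nontrivial $\mathbb C(Y)$-linear combination of the $\partial_XJ_n$ is a derivative in $\mathbb F$. Taking the component in $D^{-1/3}\mathcal K(Y)$ gives
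$$r\rho\,D^{-1/3}=\partial_X\big(gD^{-1/3}\big),\qquad 0\ne r\in\mathbb C(Y)[D^{-1}],\quad g\in\mathcal K(Y).$$

Consider a monic irreducible factor in $\mathcal K[Y]$ of the denominator of $g$, other than $D$. If it depended on $X$, differentiation would raise its pole order, whereas the left side has no pole there. All such factors therefore lie in $\mathbb C[Y]$.

After multiplying by a polynomial in $Y$, we have finite sums $r=\sum r_j(X)D^j$ and $g=\sum g_j(X)D^j$, with polynomials $r_j$ and $g_j\in\mathcal K$. Comparing powers of $D$ gives
$$(j+\tfrac23)\,g_{j+1}=g_j'-r_j\rho.$$
Let $j_0$ be the least index with $r_{j_0}\ne0$. Then $g_j=0$ for $j\le j_0$. For $j>j_0$, induction gives $g_j=L_j\rho$, where $L_j$ is a linear differential operator with polynomial coefficients. Its order is $j-j_0-1$, and its leading coefficient is a nonzero multiple of $r_{j_0}$.

Since $g_j=0$ for large $j$, the function $\rho$ solves a nontrivial linear differential equation with finitely many singular points. In the variable $s=\frac13\log X$, these lie on finitely many vertical lines. So $a$ extends holomorphically to every vertical strip near $s_0$ that avoids those lines. ∎

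## Appendix B: Laurent Coefficients on the Flat Road

*Proof of Lemma 6.* By (14), $E_n$ is a polynomial of weight $n+1$ when $\Lambda$ has weight $3$ and $w$ has weight $4$. No monomial has weight $1$, $2$ or $5$, so $E_0=E_1=E_4=0$. For $n=7+3j$, the possible monomials are $\Lambda^jw^2$, $\Lambda^{j-4}w^5$, and so on.

It remains to prove $C_n\ne0$, and we may set $\Lambda=2$. Lagrange inversion gives
$$E_n=-\frac1n\,[u^{n+1}]\,e^{-n\psi}.$$
Expand $\psi=\psi_0+w\psi_1+w^2\psi_2+\cdots$. The coefficient of $w^2$ in $e^{-n\psi}$ is
$$e^{-n\psi_0}\big(\tfrac12n^2\psi_1^2-n\psi_2\big).$$

The coefficients of $1/\Delta$ are $3$-adic integers. The series $\psi_1=-u^4/4+\cdots$ and $\psi_2=3u^8/16+\cdots$ contain only exponents congruent to $1$ and $2$ modulo $3$, respectively. Integration therefore introduces no factor $3$ in their denominators. With $t=u^3$,
$$\tfrac12n^2\psi_1^2-n\psi_2=u^8\Big(\frac{n(n-6)}{32}+O(t)\Big),$$
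where the series in $t$ has $3$-adic integer coefficients. Its constant term is a $3$-adic unit, because $n\equiv1\pmod3$.

Direct integration gives
$$e^{-n\psi_0}=\Big(\frac{1+\sqrt{1+4t}}2\Big)^{2n/3}=(1+t-t^2+2t^3-\cdots)^{2n/3},$$
and the inner series has integer coefficients. The coefficient of $u^{n+1}=u^8t^j$ in the product is therefore
$$\frac{n(n-6)}{32}\binom{2n/3}{j}+\sum_{i<j}m_i\binom{2n/3}{i},$$
with $3$-adic integers $m_i$. The $3$-adic valuation of $\binom{2n/3}{i}$ is $-i-\operatorname{val}_3(i!)$, which strictly decreases in $i$. The first term has strictly smaller valuation than all the others, so the sum is nonzero. ∎
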